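# MCMC Moves Can Make Particle Denoising Diffusion Samplers Exponentially Worse

Claude

*Autonomous unpublished manuscript*

## Abstract

The Particle Denoising Diffusion Sampler (PDDS) corrects a guided diffusion by sequential Monte Carlo and may apply an invariant MCMC kernel after each resampling. Its error bounds were derived without this step, and we show that they do not extend to it. For every small $a>0$ and every large number $K$ of steps over a fixed horizon, we construct a smooth one-dimensional target within a factor $e^a$ of the standard Gaussian. On this target, PDDS with its default potentials needs $O(K)$ particles. Adding a fixed number of Metropolis-adjusted Langevin moves per step, with step sizes of order $1/K$, raises this to $\exp(\Omega(a^2K))$ for every unbiased resampling scheme.

We then find the worst case, up to polynomial factors, when the log-potential errors have oscillation at most $a$ and the one-step importance ratios have bounded moments. For data-augmentation kernels, the exponent per round of MCMC is an explicit constant $I(a)\sim a^2/8$. For exact Langevin moves of fixed total duration, with $a$ small and score errors bounded by $L$, the exponent is of order $a^2L^2$.

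## 1. Introduction

Let $p_0$ be the standard Gaussian density on $\mathbb R^d$ and let

$$\pi(x)=p_0(x)g_0(x)/\mathcal Z$$

be a target density. The smooth positive function $g_0$ can be evaluated, while $\mathcal Z$ is unknown. PDDS (Phillips et al., 2024) samples from $\pi$ and estimates $\mathcal Z$. It runs a diffusion guided by approximate potentials and corrects it by sequential Monte Carlo (SMC).

The main guarantee for PDDS is Proposition 3.3 of that paper. Suppose the potentials are within a constant factor of the exact ones. Under regularity conditions, the asymptotic variance is then at most linear in the integrated squared score error, whereas that of importance sampling is exponential in it.

PDDS also has an optional MCMC step, which improved the reported experiments and appears in later samplers (e.g. Wen et al., 2026). The guarantee is proved without this step. Since the moves leave every intermediate distribution invariant, one might expect it to carry over. We show that it fails, and we determine by how much.

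We make three contributions.

1. We give a nearly Gaussian one-dimensional target, depending on $K$, on which Metropolis-adjusted Langevin (MALA) moves with step sizes of order $1/K$ raise the required number of particles from linear to exponential in $K$. The potentials are the default ones. In a variant, almost all output particles lie in a far tail of the target.
2. For data-augmentation kernels, which include any even number of MALA moves, we find the exact worst-case exponent under uniformly bounded potential errors and bounded moments of the one-step ratios.
3. For exact Langevin moves and small uniform potential errors, we bound the exponent independently of the target, the dimension and $K$. We match this bound up to a constant when the horizon and the total MCMC time are fixed.

The Appendix contains the proofs.

## 2. PDDS with MCMC Moves

### 2.1 The algorithm

Fix a horizon $T$ and put $\delta=T/K$ and $\alpha=1-e^{-2\delta}$. The noising kernel $P(x,\cdot)=\mathcal N(e^{-\delta}x,\alpha \mathrm I)$ is $p_0$-reversible. The noised targets are $\pi_k=\pi P^k=p_0g_k/\mathcal Z$, where $g_k=P^kg_0$.

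PDDS uses positive approximations $\hat g_k$ with $\hat g_0=g_0$ and $\hat g_K=1$. They define densities $\hat\pi_k\propto p_0\hat g_k$. The default choice (Phillips et al., 2024, Section 2.3) is

$$\hat g_k(x)=g_0(\kappa_kx),\qquad \kappa_k=e^{-k\delta},\qquad k<K. \tag{1}$$

The algorithm draws $X_K^1,\dots,X_K^N$ independently from $p_0$ and repeats the following for $k=K-1,\dots,0$.

- **Move.** Draw $\tilde X_k^i\sim q_k(X_{k+1}^i,\cdot)$, where $q_k(y,\cdot)=\mathcal N(e^{-\delta}y+\alpha\nabla\log\hat g_{k+1}(y),\alpha\mathrm I)$.
- **Weight.** Set $w_k^i=w_k(\tilde X^i_k,X^i_{k+1})$, where
$$w_k(x,y)=\frac{\hat\pi_k(x)P(x,y)}{\hat\pi_{k+1}(y)q_k(y,x)}.$$
- **Resample.** Select $N$ particles by an unbiased scheme.
- **MCMC.** Apply a $\hat\pi_k$-reversible kernel $M_k$ independently to each particle, giving $X_k^{1:N}$.

Taking every $M_k$ to be the identity gives PDDS without MCMC. The weights are computable up to constants, and the estimate of $\mathcal Z$ satisfies $\hat{\mathcal Z}/\mathcal Z=\prod_k\frac1N\sum_iw_k^i$.

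Let $\hat\pi^N$ be the empirical measure of $X_0^{1:N}$ and put $\Gamma_0=(\hat{\mathcal Z}/\mathcal Z)\hat\pi^N$. We call PDDS *$\varepsilon$-accurate* if

$$\mathbb P(|\Gamma_0(f)-\pi(f)|>\varepsilon)\le\varepsilon\quad\text{for every measurable } f:\mathbb R^d\to[0,1].$$

The potential errors are $\phi_k=\log(\hat\pi_k/\pi_k)$, and we write $\operatorname{osc}\phi=\sup\phi-\inf\phi$. The quality of a single proposal is measured, for $b\ge1$, by

$$r_k(x,y)=\frac{\pi_k(x)P(x,y)}{\hat\pi_{k+1}(y)q_k(y,x)},\qquad V_b=\max_{k<K}\|r_k\|_{L^b(\pi_k\otimes P)}\ge1.$$

These quantities do not involve the kernels $M_k$.

### 2.2 The forward chain

The error of PDDS is governed by a Markov chain that alternates MCMC and noising:

$$Y_0\sim\pi,\qquad \bar Y_k\sim M_k(Y_k,\cdot),\qquad Y_{k+1}\sim P(\bar Y_k,\cdot). \tag{2}$$

Let $\mu_k$ and $\bar\mu_k$ be the laws of $Y_k$ and $\bar Y_k$. Without MCMC both equal $\pi_k$. The next two lemmas relate the number of particles to how far they move from $\pi_k$. We write $D_s$ for the Rényi divergence of order $s$.

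**Lemma 2.1.** *Suppose that $\hat g_k\equiv1$ for $n\le k\le K$, which always holds for $n=K$. For any unbiased resampling scheme, measurable sets $A,B$ and $t>0$,*

$$\mathbb P(\Gamma_0(B)\ge t)\le Np_0(A)+t^{-1}\,\mathbb P(Y_0\in B,\ Y_n\notin A).$$

*Moreover, $N\operatorname{Var}(\hat{\mathcal Z}/\mathcal Z)\ge\chi^2(\mu_K\|p_0)$.*

**Lemma 2.2.** *Let $s\in(1,2]$, $b\ge1$ and $\varepsilon\in(0,1)$. Suppose that $D_s(\bar\mu_k\|\pi_k)\le D$ for all $k<K$. With multinomial resampling, PDDS is $\varepsilon$-accurate whenever*

$$N\ge(64K/\varepsilon^3)^{4/(s-1)}\,V_b\,e^{(1+1/b)D}.$$

## 3. A Ratchet Example

Let $\psi:\mathbb R\to[0,1]$ be smooth and 4-periodic, with $|\psi'|\le1$ and $\psi=0$ near the origin. For $a>0$ and $R\in[0,\infty]$, define

$$\log g_0(x)=a\,\psi\!\left(\frac{x}{a\sqrt\delta}\right)\mathbf 1\{x\ge-R'\}. \tag{3}$$

Here $R'$ is the first multiple of $4a\sqrt\delta$ above $R+2$, and $R'=\infty$ if $R=\infty$. The target is smooth and satisfies $e^{-a}\le\pi/p_0\le e^a$.

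By *PDDS-MCMC* we mean that $M_k$ consists of $m$ MALA moves for $\hat\pi_k$. Their proposals are $\mathcal N(x+\gamma_k\nabla\log\hat\pi_k(x),2\gamma_k)$, with arbitrary deterministic step sizes $\gamma_k\in[\delta/\rho,\rho\delta]$. This is the natural scale here, since the log-potentials have gradients of order $\delta^{-1/2}$.

**Proposition 3.1.** *Fix $T>0$, an integer $m\ge1$ and $\rho\ge1$. There exist $\psi$ as above and $a_0,c>0$ with the following property. Fix $a\in(0,a_0]$ and $R\in[0,\infty]$, use the target (3) with the potentials (1), and let $K$ be sufficiently large.*

*(i) Without MCMC and with multinomial resampling, for every $N$ and every measurable $f:\mathbb R\to[0,1]$,*

$$\mathbb E\big[(\Gamma_0(f)-\pi(f))^2\big]\le e^{11K/N}-1.$$

*(ii) Let $R=\infty$. For PDDS-MCMC with any unbiased resampling scheme and $N\le e^{ca^2K}$,*

$$\mathbb P\big(\hat{\mathcal Z}/\mathcal Z\ge e^{-ca^2K}\big)\le e^{-ca^2K}.$$

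*(iii) Let $R<\infty$. For PDDS-MCMC with multinomial resampling and $K^3\le N\le e^{ca^2K}$, we have $\hat\pi^N([-R,\infty))\to0$ in probability as $K\to\infty$.*

For $R=3$, the target gives mass above $0.99$ to $[-3,\infty)$. PDDS recovers this mass with $O(K)$ particles. PDDS-MCMC puts a vanishing fraction of its particles there, even when it has exponentially many.

The cause is a ratchet effect in the chain (2). Noising makes the position within a period of $\psi$ nearly uniform, whereas MALA has zero mean displacement when this position has density proportional to $e^{a\psi}$. For an asymmetric $\psi$, the mismatch produces a mean displacement of order $a\sqrt\delta$ in each round, always in the same direction. After $K$ rounds, $\mu_K$ lies of order $a\sqrt K$ standard deviations from $p_0$, where no initial particle is found.

## 4. Worst-Case Cost of MCMC Moves

The upper bounds in this section hold in any dimension and need no mixing assumption.

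**A given number of MCMC rounds.** Let $G$ be a Markov kernel into a Polish space. The associated *data-augmentation kernel* for $\hat\pi_k$ first draws $z\sim G(x,\cdot)$. It then redraws $x$ from its conditional law given $z$ under $\hat\pi_k\otimes G$. A Gibbs update has this form. So does any even number of steps of a reversible kernel, such as the ten MALA steps used by Phillips et al. (2024). Define

$$I(a)=\frac{a}{1-e^{-a}}-1-\log\frac{a}{1-e^{-a}},$$

so that $I(a)\sim a^2/8$ as $a\to0$.

**Proposition 4.1.** *Fix $a>0$ and $\varepsilon\in(0,1)$. Consider instances in which MCMC is applied at $J$ prescribed steps, and at each of these steps $\operatorname{osc}\phi_k\le a$ and $M_k$ is a data-augmentation kernel.*

*(i) There are $b$ and $C$, depending only on $a$ and $\varepsilon$, such that PDDS with multinomial resampling is $\varepsilon$-accurate whenever*

$$N\ge CK^C\,V_b\,e^{(I(a)+\varepsilon)J}.$$

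*(ii) For every $T>0$ there is a sequence of such instances with $J\to\infty$, $\pi=\mathcal N(0,\mathrm I_J)$, $K=O(J)$ and each $V_b$ bounded, for which the following holds. Without MCMC, a single particle gives $\operatorname{Var}(\hat{\mathcal Z}/\mathcal Z)\le\varepsilon$. With MCMC, any unbiased resampling scheme and $N\le e^{(I(a)-\varepsilon)J}$, we have $\hat{\mathcal Z}/\mathcal Z\to0$ in probability.*

The bound depends on the number of rounds and not on their length. In particular, for small $a$, a number of rounds of order $a^{-2}$ keeps the exponent $I(a)J$ bounded.

In Proposition 3.1 we have $\operatorname{osc}\phi_k\le2a$, and each $V_b$ is bounded. The order $a^2K$ of the exponent found there is therefore exact when $m$ is even.

**Arbitrarily fine discretization.** If MCMC is used at every step, the preceding exponent diverges with $K$. We now let $M_k$ be the exact Langevin diffusion

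$$\mathrm dX=\nabla\log\hat\pi_k(X)\,\mathrm dt+\sqrt2\,\mathrm dB,$$

run for a time $\gamma_k$, and we put $\tau=\sum_{k<K}\gamma_k$.

**Proposition 4.2.** *(i) Suppose that $\operatorname{osc}\phi_k\le a$ and $\|\nabla\phi_k\|_\infty\le L$ for all $k<K$, where $0<a<2$ and $L>0$. Then*

$$\max_{k<K}\big(1+\chi^2(\bar\mu_k\|\pi_k)\big)\le Q:=\Big(1+\frac4{a^2}\Big)\exp\Big(\frac{a^2L^2\tau}{4-a^2}\Big).$$

*Hence PDDS with multinomial resampling is $\varepsilon$-accurate for $N\ge(64K/\varepsilon^3)^4V_1Q^2$.*

*(ii) Fix $T,\tau>0$, and take $\gamma_k=\tau/K$ and $\pi=\mathcal N(0,1)$. There are $a_0,c,C>0$ such that, whenever $a\le a_0$ and $aL\ge C$, some potentials $(\hat g_t)_{t\in[0,T]}$ have the following properties on every grid with $K\ge CL^2/a^2$. They satisfy the assumptions of (i), and $V_1\le C$. For any unbiased resampling scheme,*

$$N\operatorname{Var}(\hat{\mathcal Z}/\mathcal Z)\ge e^{ca^2L^2}\quad\text{for all }N,$$

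$$\mathbb P\big(\hat{\mathcal Z}/\mathcal Z\ge e^{-ca^2L^2}\big)\le e^{-ca^2L^2}\quad\text{for }N\le e^{ca^2L^2}.$$

*Without MCMC, the asymptotic variance bound $\zeta_K^2$ of Phillips et al. (2024, Proposition 3.2) is at most $CL^2$.*

For fixed $T$ and $\tau$, importance sampling has a worst-case exponent of order $L^2$. Resampling removes the exponential when $a$ is bounded. Langevin moves bring it back, with the exponent reduced by a factor of order $a^2$.

## 5. Related Work

MCMC moves after resampling go back to Gilks and Berzuini (2001). The chain (2) is the usual extended target of an SMC sampler (Neal, 2001; Del Moral et al., 2006). Lemma 2.1 uses a truncation in the manner of Chatterjee and Diaconis (2018), and Lemma 2.2 uses the standard SMC martingale.

Golowich et al. (2026) prove polynomial particle bounds for SMC without MCMC moves, assuming bounded one-step ratios and bounded $\chi^2$ errors of the intermediate distributions. Their lower bounds for accurate potentials, and that of Zhu et al. (2026), are at most polynomial in the number of steps. Zhu and Lu (2026) obtain exponential query lower bounds when only the one-step Bellman error is controlled, so that errors in the potentials can accumulate. In our examples the potentials are uniformly accurate and the exponential cost comes from the invariant moves alone. We know of no earlier separation of this kind.

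Transport by a fluctuating periodic potential is a known phenomenon. Proposition 3.1 is modelled on the flashing ratchet (see Reimann, 2002), although its drift is computed from the MALA acceptance rule. Proposition 4.2(ii) uses the stochastic Stokes drift of Jansons and Lythe (1998), analysed with homogenization correctors. Huang and Kumagai (2016) give related instabilities for random walks among time-dependent conductances. The constant $I(a)$ is known in differential privacy (Dong et al., 2020), as is the Rényi bound for log-ratios of bounded range (Cesar and Rogers, 2021).

## 6. Discussion

A polynomial guarantee for PDDS with MCMC requires more than potentials that are accurate up to a constant factor. Propositions 4.1 and 4.2 give two sufficient conditions: few rounds of MCMC, or a small product $aL$.

These are worst-case results, and they do not conflict with the gains observed in practice. The target in Proposition 3.1 depends on $K$, and its constant $c$ can be small, especially for large $m$. We have not treated MCMC rounds triggered by adaptive resampling. We also do not claim that the dependence on $\tau$ in Proposition 4.2(i) is optimal.

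# Appendix

Appendix A proves the general SMC bounds of Section 2. Appendix B proves the three propositions.

## A. Error Bounds for SMC with Moves

Put $W_K=1$ and $W_k=W_{k+1}\frac1N\sum_iw_k^i$, and define

$$\tilde\Gamma_k=\frac{W_{k+1}}N\sum_iw_k^i\,\delta_{\tilde X_k^i},\qquad\Gamma_k=\frac{W_k}N\sum_i\delta_{X_k^i}.$$

Let $\mathcal F_k$ be the history up to and including the weighting at step $k$, with $\mathcal F_K$ trivial. Let $\nu\ll\hat\pi_k$ be a finite measure. Unbiasedness of resampling, reversibility of $M_k$ and the definition of $w_k$ give

$$\begin{aligned}
\mathbb E\Big[\Gamma_k\Big(\frac{\mathrm d\nu}{\mathrm d\hat\pi_k}\Big)\Bigm|\mathcal F_k\Big]&=\tilde\Gamma_k\Big(\frac{\mathrm d(\nu M_k)}{\mathrm d\hat\pi_k}\Big),\\
\mathbb E\Big[\tilde\Gamma_k\Big(\frac{\mathrm d\nu}{\mathrm d\hat\pi_k}\Big)\Bigm|\mathcal F_{k+1},X_{k+1}^{1:N}\Big]&=\Gamma_{k+1}\Big(\frac{\mathrm d(\nu P)}{\mathrm d\hat\pi_{k+1}}\Big).
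\end{aligned} \tag{4}$$

In particular, $\mathbb E\Gamma_k=\hat\pi_k$. We also record the Gaussian integral

$$\int\Big(\frac{P(y,x)}{q_k(y,x)}\Big)^bP(y,x)\,\mathrm dx=\exp\Big(\frac{b(b+1)}2\,\alpha\,\|\nabla\log\hat g_{k+1}(y)\|^2\Big). \tag{5}$$

### A.1 Proof of Lemma 2.1

Let $h$ be the density of $\mathbb P(Y_0\in B,Y_n\in\cdot)$ with respect to $\hat\pi_n=p_0$. By (4), the conditional expectation of $\Gamma_0(B)$ given the history up to $X_n^{1:N}$ is $\Gamma_n(h)$.

Since $W_n=1$, the expected number of the particles $X_n^i$ lying in $A$ is $Np_0(A)$. Let $E$ be the event that none of them lies in $A$. Then

$$\mathbb E[\Gamma_0(B)\mathbf 1_E]\le\mathbb E\,\Gamma_n(h\mathbf 1_{A^c})=\mathbb P(Y_0\in B,\ Y_n\notin A).$$

Markov's inequality gives the first claim. For the second, take $n=K$ and $B=\mathbb R^d$. Then $\operatorname{Var}\Gamma_0(1)\ge\operatorname{Var}\Gamma_K(h)=\chi^2(\mu_K\|p_0)/N$. ∎

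### A.2 Proof of Lemma 2.2

We first prove a version in which the forward chain is killed outside a set.

**Lemma A.1.** *Use multinomial resampling. Let $p\in(1,2]$, $\varepsilon\in(0,1)$, $0\le f\le1$ and $F\subset\mathbb R^d$ be measurable. For $k<K$, put*

$$\nu_k=\mathbb E\big[f(Y_0);\ Y_j,\bar Y_j\in F\text{ for all }j\le k;\ \bar Y_k\in\cdot\,\big],\qquad\xi_k(x,y)=w_k(x,y)\frac{\mathrm d\nu_k}{\mathrm d\hat\pi_k}(x),$$

*and $S_k=\iint\xi_k(x,y)^p\,\hat\pi_{k+1}(y)q_k(y,x)\,\mathrm dx\,\mathrm dy$. Suppose that*

$$N\ge\frac{2K}\varepsilon\Big(\frac{32}{\varepsilon^3}\Big(1+\sum_kS_k\Big)\Big)^{1/(p-1)}.$$

*Then $\Gamma_0(f)\ge\nu_{K-1}(\mathbb R^d)-\varepsilon$ with probability at least $1-\varepsilon$. If $F=\mathbb R^d$, then $|\Gamma_0(f)-\pi(f)|\le\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* Put $U_K=\nu_{K-1}(\mathbb R^d)$, $U_k=\tilde\Gamma_k(\mathrm d\nu_k/\mathrm d\hat\pi_k)$ for $0\le k<K$, and $U_{-1}=\Gamma_0(f)$. By (4), $\mathbb E[U_k\mid\mathcal F_{k+1}]\ge U_{k+1}$, with equality if $F=\mathbb R^d$. It is therefore enough to bound the sum of the martingale differences $d_k=U_k-\mathbb E[U_k\mid\mathcal F_{k+1}]$.

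We use the inequality of von Bahr and Esseen (1965): martingale differences $z_j$ satisfy $\mathbb E|\sum_jz_j|^p\le2\sum_j\mathbb E|z_j|^p$ for $1\le p\le2$.

For $k\ge0$, and given $\mathcal F_{k+1}$, the variable $U_k/W_{k+1}$ is the mean of the i.i.d. variables $\xi_k^i=\xi_k(\tilde X_k^i,X_{k+1}^i)$. Centering costs a factor of at most $2^p\le4$, so

$$\mathbb E[|d_k|^p\mid\mathcal F_{k+1}]\le8N^{1-p}\,W_{k+1}^p\,\mathbb E[(\xi_k^1)^p\mid\mathcal F_{k+1}].$$

Let $B=2K/\varepsilon$ and $d_k'=d_k\mathbf 1\{W_{k+1}\le B\}$. Since $\mathbb E\Gamma_{k+1}=\hat\pi_{k+1}$, we get $\mathbb E|d'_k|^p\le8(B/N)^{p-1}S_k$. The same bound holds for $k=-1$ with $S_{-1}=1$.

A second use of the inequality, followed by Markov's inequality, gives $\mathbb P(|\sum_kd_k'|>\varepsilon)\le\varepsilon/2$. Finally, $\mathbb P(\max_kW_k>B)\le K/B=\varepsilon/2$. ∎

To prove Lemma 2.2, take $F=\mathbb R^d$ and $p=s(b+1)/(b+s)\in(1,2]$. With $u=\mathrm d\bar\mu_k/\mathrm d\pi_k$, we have $\xi_k\le ur_k$. Hölder's inequality under $\pi_k\otimes P$, with exponents $s/p$ and $b/(p-1)$, gives

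$$S_k\le\mathbb E_{\pi_k\otimes P}[u^pr_k^{p-1}]\le e^{(s-1)Dp/s}\,V_b^{p-1}=\big(V_be^{(1+1/b)D}\big)^{p-1}.$$

Since $1/(p-1)\le3/(s-1)$, the stated value of $N$ satisfies the condition of Lemma A.1. ∎

## B. Proofs

### B.1 Proof of Proposition 3.1

Unless stated otherwise, constants depend only on $T$, $m$ and $\rho$. We take $a_0\le1/20$ and write

$$v=a/\sqrt\delta,\qquad\sigma_k=\sqrt{2\gamma_k},\qquad\eta_k=\kappa_k\sigma_k/\sqrt\delta.$$

Thus $v^2=a^2K/T$, and every $\eta_k$ lies in $\mathcal I=[e^{-T}\sqrt{2/\rho},\sqrt{2\rho}]$. Brackets $\langle\cdot\rangle$ denote the uniform average over the circle $\mathbb R/4\mathbb Z$. We write $\mathsf n$ and $\Phi$ for the standard normal density and distribution function.

#### B.1.1 Choice of the profile

For $\eta>0$, put $A(u)=2\Phi(-\eta|u|/4)$. Define a Markov operator on the circle by

$$Hf(\theta)=f(\theta)+\big\langle A\big(\psi'(\theta)+\psi'(\cdot)\big)\,\big(f(\cdot)-f(\theta)\big)\big\rangle.$$

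**Lemma B.1.** *There is a function $\psi$ as in Section 3 with $\inf_{\eta\in\mathcal I}\langle\psi\,H^m\psi'\rangle>0$.*

*Proof.* First take the sawtooth that vanishes on $[-\frac12,\frac12]$, has slope $1$ on $[\frac12,\frac32]$, and has slope $-\frac12$ on $[\frac32,\frac72]$. On functions of the slope, $H$ acts as a $3\times3$ stochastic matrix. This matrix is reversible for the proportions $(\frac14,\frac14,\frac12)$ of the three pieces.

Distinct slopes have nonzero sum, and $A(u)<1$ for $u\ne0$. Each diagonal entry therefore exceeds the corresponding proportion, so the trace exceeds 1. Hence the two real eigenvalues of $H$ on centered functions satisfy $\lambda_1+\lambda_2>0$.

Let $f_j$ be the value of the centered function $H^j\psi'$ on the flat piece. Then $f_0=0$ and $f_1=\frac14\big(A(1)-A(\frac12)\big)<0$. The Cayley–Hamilton theorem gives

$$f_m=f_1\sum_{j=0}^{m-1}\lambda_1^j\lambda_2^{m-1-j}.$$

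The sum is positive because $\lambda_1+\lambda_2>0$, so $f_m<0$. The sawtooth has mean $\frac12$ on each sloping piece, and $H^m\psi'$ is centered. Thus $\langle\psi H^m\psi'\rangle=-f_m/8>0$. By continuity, the infimum over $\mathcal I$ is positive.

For any profile, $\langle\psi H^m\psi'\rangle$ is the average over $\theta_0,\dots,\theta_m$ of a function of $(\psi(\theta_0),\psi'(\theta_0),\dots,\psi'(\theta_m))$. This function is Lipschitz, uniformly in $\eta\in\mathcal I$. A sufficiently narrow mollification of the sawtooth therefore has all the required properties. ∎

#### B.1.2 Drift of the forward chain

In this subsection $R=\infty$. The *phase* of $x$ at step $k$ is $\theta=\kappa_kx/(a\sqrt\delta)$ modulo 4. We drop the index $k$ from $\sigma_k$ and $\eta_k$.

We first omit the Gaussian factor and consider MALA for the periodic density $\hat g_k$. An accepted displacement $\sigma z$ has sub-probability density

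$$j_a(z,\tilde\theta)=\min\Big\{\mathsf n\big(z-\tfrac\eta2\psi'(\theta)\big),\ e^{a(\psi(\tilde\theta)-\psi(\theta))}\,\mathsf n\big(z+\tfrac\eta2\psi'(\tilde\theta)\big)\Big\}, \tag{6}$$

evaluated at $\tilde\theta=\theta+\eta z/a$. Let $\sigma D_a(\theta)$ be the mean displacement after $m$ moves from phase $\theta$.

**Lemma B.2.** *Uniformly in $\eta\in\mathcal I$, we have $\|D_a\|_\infty\le C$ and*

$$\langle D_a\rangle=\frac{a\eta}4\langle\psi H^m\psi'\rangle+O(a^2).$$

*Proof.* Let $H_a$ be the transition operator of the phase, and let $\sigma d_a$ be the mean displacement in one move. Then $D_a=\sum_{l<m}H_a^ld_a$.

Suppose that $F(\cdot,\tilde\theta)$ has an integrable envelope and total variation at most $C$, for every $\tilde\theta$. Group the values of $z$ that give the same phase. This yields Riemann sums of mesh $4a/\eta$, and hence

$$\Big|\int F(z,\theta+\eta z/a)\,\mathrm dz-\int\langle F(z,\cdot)\rangle\,\mathrm dz\Big|\le4Ca/\eta.$$

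We apply this to $zj_0$ and to $j_0\,(f(\tilde\theta)-f(\theta))$ with $|f|\le1$. Replacing $j_0$ by $j_a$ changes the integrals by $O(a)$.

For fixed $\tilde\theta$, the function $j_0$ is the minimum of two Gaussian densities with unit variance. It has mass $A(\psi'(\theta)+\psi'(\tilde\theta))$ and is symmetric about $\frac\eta4(\psi'(\theta)-\psi'(\tilde\theta))$. Therefore

$$\|H_a-H\|_{\infty\to\infty}=O(a),\qquad d_a=\tfrac\eta4(\psi'-H\psi')+O(a).$$

The sum defining $D_a$ now telescopes, giving $D_a=\frac\eta4(\psi'-H^m\psi')+O(a)$.

By detailed balance, $e^{a\psi(\theta)}j_a$ is unchanged under $(\theta,z)\mapsto(\theta+\eta z/a,-z)$. So $H_a$ preserves the density $e^{a\psi}$, and $\langle e^{a\psi}d_a\rangle=0$. It follows that $\langle e^{a\psi}D_a\rangle=0$, whence $\langle D_a\rangle=-a\langle\psi D_a\rangle+O(a^2)$. The claim follows from $\langle\psi\psi'\rangle=0$. ∎

We return to the chain (2). Given $\bar Y_{k-1}=x$, put $\Delta=\bar Y_k-x$. Let $\Xi$ be one plus the sum of the absolute values of the $m+1$ standard normal variables used in this transition. Since $|(\log\hat g_k)'|\le\delta^{-1/2}$,

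$$|\Delta|\le C\sqrt\delta\,\Xi+C\delta|x|. \tag{7}$$

The same bound holds for the displacement from $x$ of every intermediate state and proposal. It also holds for the round leading from $Y_0=x$ to $\bar Y_0$.

**Lemma B.3.** *If $a_0$ is small enough, there is $c_0>0$ such that, for large $K$, all $1\le k<K$ and all $x$,*

$$\mathbb E\Delta\ge\delta\big(2c_0v-C(1+|x|)\big).$$

*Proof.* Let $S$ be one MALA move for $\hat\pi_k$, and let $\tilde S$ be one move for the periodic density $\hat g_k$. From a point $y$, the accepted displacement of $S$ has density

$$j=\min\Big\{\mathsf n\big(z-\tfrac\eta2\psi'(\theta)+\tfrac\sigma2y\big),\ e^{a(\psi(\tilde\theta)-\psi(\theta))+(y^2-\tilde y^2)/2}\,\mathsf n\big(z+\tfrac\eta2\psi'(\tilde\theta)-\tfrac\sigma2\tilde y\big)\Big\},$$

where $\tilde y=y+\sigma z$. If $\sigma|y|\le1$, the logarithm of each entry differs from that of its counterpart in (6) by at most $C\sigma(1+|y|)(1+|z|)+C\sigma^2z^2$. For small $\delta$, this gives

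$$\int(1+|z|)\,|j-j_a|\,\mathrm dz\le C\sigma(1+|y|).$$

If $\sigma|y|>1$, the same bound follows by bounding $j$ and $j_a$ by the respective proposal densities.

Let $\iota(y)=y$. For $l\le m$ we have $\tilde S^l\iota=\iota+O(\sigma)$, and so $|(S-\tilde S)\tilde S^l\iota(y)|\le C\delta(1+|y|)$. Using $S^m-\tilde S^m=\sum_{l<m}S^{m-1-l}(S-\tilde S)\tilde S^l$ together with (7), we obtain

$$S^m\iota(y)=y+\sigma D_a(\theta)+O\big(\delta(1+|y|)\big).$$

Now $Y_k\sim\mathcal N(e^{-\delta}x,\alpha)$, so $\mathbb EY_k\ge x-\delta|x|$. The phase of $Y_k$ is a wrapped normal variable with standard deviation parameter at least $e^{-T}/a$. By its Fourier series, its density is uniform up to $O(e^{-c/a^2})$. Hence

$$\mathbb E\Delta\ge\sigma\big(\langle D_a\rangle-Ca^2\big)-C\delta(1+|x|).$$

Lemmas B.1 and B.2 complete the proof, since $a\sqrt\delta=\delta v$. ∎

**Lemma B.4.** *There are $c_1,c_2>0$ such that the following holds for large $K$. If $y,u\in[0,c_1v]$, then conditionally on any value $Y_0\ge-y$,*

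$$\mathbb P\Big(\min_{k<K}\bar Y_k<-y-u\ \text{ or }\ Y_K\le c_1v\Big)\le CKe^{-c_2uv}.$$

*Proof.* By Lemma B.3 and (7), there is $r\in(0,1]$ such that, for large $K$ and $|x|\le rv$, we have $\mathbb E\Delta\ge c_0\delta v$ and $|\Delta|\le C\sqrt\delta\,\Xi$.

Put $\lambda=c_2v$ with $c_2\le1$, so that $\lambda\sqrt\delta\le1$. If $c_2$ is small enough, then for $|x|\le rv$,

$$\mathbb Ee^{-\lambda\Delta}\le1-\lambda c_0\delta v+C\lambda^2\delta\le e^{-\lambda c_0\delta v/2}.$$

For $x>rv$, (7) gives $\bar Y_k\ge x/2-C\sqrt\delta\,\Xi$. So, for all $x\ge-rv$,

$$\mathbb E\big[e^{-\lambda\bar Y_k}\mid\bar Y_{k-1}=x\big]\le e^{-\lambda c_0\delta v/2}e^{-\lambda x}+Ce^{-\lambda rv/2}. \tag{8}$$

Take $c_1=\min(c_0T/16,\,r/8)$. Let $k_*$ be the first $k<K$ with $\bar Y_k<-y-u$, and set $k_*=K$ if there is none. By (7), $\mathbb Ee^{-\lambda\bar Y_0}\le Ce^{\lambda y}$. Applying (8) to the stopped chain gives

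$$e^{\lambda(y+u)}\,\mathbb P(k_*<K)\le Ce^{\lambda y}+CK.$$

Applying it to the killed chain gives

$$\mathbb E\big[e^{-\lambda\bar Y_{K-1}};\,k_*=K\big]\le Ce^{\lambda y-\lambda c_0Tv/4}+CKe^{-\lambda rv/2}\le CKe^{-3\lambda c_1v}.$$

Outside an event of probability at most $CKe^{-\lambda u}$, we therefore have $k_*=K$ and $\bar Y_{K-1}>2c_1v$. The last noising step then gives $Y_K\le c_1v$ with probability at most $e^{-c_1^2v^2/(8\alpha)}\le e^{-\lambda u}$. ∎

#### B.1.3 Conclusion

**Part (i).** All the functions $g_k$ and $\hat g_k$ take values in $[1,e^a]$. With $h=\pi_{k+1}/\hat\pi_{k+1}$, we have

$$r_k(x,y)=h(y)\,\frac{g_k(x)}{g_{k+1}(y)}\,\frac{P(y,x)}{q_k(y,x)},\qquad\frac{\sup h}{\inf h}\le e^{2a}.$$

Also $\alpha|(\log\hat g_{k+1})'|^2\le2$. By (5), each $V_b$ is bounded uniformly in $K$. Moreover, $\int r_kq_k\,\mathrm dx=h(y)$ and $\int r_k^2q_k\,\mathrm dx\le e^{2+2a}h(y)^2$. Evaluating $r_k$ at a particle therefore gives

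$$\mathbb E[r_k^2\mid\mathcal F_{k+1}]\le e^{2+4a}\,\mathbb E[r_k\mid\mathcal F_{k+1}]^2\le10\,\mathbb E[r_k\mid\mathcal F_{k+1}]^2.$$

Take the martingale of Lemma A.1 with $F=\mathbb R$, and write $U^1_k$ for its version with $f=1$. Without MCMC we have $0\le\xi_k\le r_k$, with $\xi_k=r_k$ when $f=1$. Hence

$$\mathbb E[d_k^2\mid\mathcal F_{k+1}]\le\frac{10}N(U^1_{k+1})^2,\qquad-1\le k<K.$$

Taking $f=1$ shows that $\mathbb E(U_k^1)^2\le(1+10/N)^{K-k}$. For general $f$, summing over $k$ bounds the mean squared error by $(1+10/N)^{K+1}-1$. This proves (i) for $K\ge10$.

**Part (ii).** Apply Lemma B.4 with $y=u=c_1v$. Since $\mathbb P(Y_0<-c_1v)\le e^{a-c_1^2v^2/2}$, we obtain $\mathbb P(Y_K\le c_1v)\le CKe^{-c'v^2}$ for some $c'>0$.

The set $A=(c_1v,\infty)$ satisfies $p_0(A)\le e^{-c_1^2v^2/2}$. Lemma 2.1 with $n=K$, $B=\mathbb R$ and $t=e^{-ca^2K}$ now proves (ii), for small $c$ and large $K$.

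**Part (iii).** Couple the forward chain with the chain for $R=\infty$, starting both from the same point $Y_0\ge-R$. They agree as long as all states and proposals stay above $-R-2$. By (7), this holds for large $K$ provided that $\min_k\bar Y_k\ge-R-1$ and that $C\sqrt\delta\,\Xi\le\frac12$ in every round.

Lemma B.4 with $y=R$ and $u=1$ then gives $\mathbb P(Y_0\ge-R,\ Y_K\le c_1v)\to0$. By Lemma 2.1, $\Gamma_0([-R,\infty))\to0$ in probability. It remains to bound $\Gamma_0(1)$ from below.

Let $F=(-\infty,-(R+3)e^T)$. Every $\hat g_k$ equals 1 on $F$. We claim that the forward chain stays in $F$ with probability at least some $c_R>0$ that does not depend on $K$.

Consider the chain that uses the MALA proposals for $p_0$ and accepts all of them. Each of its steps multiplies the state by a factor in $(0,1)$ and adds independent centered Gaussian noise. The product of all the factors is bounded below, and the sum of all the variances is bounded above. Choose $R_1$ large. By Kolmogorov's maximal inequality, this chain, started in $[-R_1-1,-R_1]$, stays in $F$ with probability at least $\frac12$.

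The MALA log-acceptance ratio for $p_0$ is $\gamma_k(x^2-\tilde x^2)/4$. Along this chain its expected absolute value is $O(\delta^{3/2})$. The probability of any rejection is thus $O(K\delta^{3/2})$, which tends to zero. Since $\pi([-R_1-1,-R_1])$ is bounded below, the claim follows.

Apply Lemma A.1 with this set $F$, $f=1$ and $p=2$. On $F$ we have $\pi\le p_0$ and $p_0\hat g_k=p_0$. The kernel $M_k$ preserves $p_0\hat g_k$, and $P$ preserves $p_0$. By induction, $\nu_k\le p_0\mathbf 1_F$, so $S_k\le C$ by (5).

The condition of Lemma A.1 therefore holds once $N\ge CK^2/\varepsilon^4$. As $N\ge K^3$, we get $\mathbb P(\Gamma_0(1)\ge c_R/2)\to1$. Since $\hat\pi^N=\Gamma_0/\Gamma_0(1)$, this proves (iii). ∎

### B.2 Proof of Proposition 4.1

Let $\nu$ and $\hat\nu$ be probability measures such that $U=\mathrm d\hat\nu/\mathrm d\nu$ satisfies $\operatorname{osc}\log U\le a$. By convexity of $u\log u$, the divergence $\mathrm{KL}(\hat\nu\|\nu)$ is largest when $U$ takes two values with ratio $e^a$. If the larger value has $\hat\nu$-probability $t$, the divergence equals

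$$at+\log\big(1-t(1-e^{-a})\big).$$

Its maximum over $t\in[0,1]$ is $I(a)$. Hoeffding's lemma, applied to $\log U$ under $\hat\nu$, then gives

$$D_s(\hat\nu\|\nu)\le I_s:=I(a)+(s-1)a^2/8. \tag{9}$$

**Part (i).** Let $M_k$ be built from $G$. Let $\nu_z$ and $\hat\nu_z$ be the conditional laws of $x$ given $z$ under $\pi_k\otimes G$ and $\hat\pi_k\otimes G$ respectively. Then $\hat\nu_z\propto e^{\phi_k}\nu_z$, so (9) applies for every $z$.

The laws $\bar\mu_k$ and $\pi_k$ are the $x$-marginals of $(\mu_kG)(\mathrm dz)\hat\nu_z(\mathrm dx)$ and $(\pi_kG)(\mathrm dz)\nu_z(\mathrm dx)$. Two uses of the data processing inequality give

$$D_s(\bar\mu_k\|\pi_k)\le D_s(\mu_kG\|\pi_kG)+I_s\le D_s(\mu_k\|\pi_k)+I_s.$$

Noising does not increase the divergence, so $D_s(\bar\mu_k\|\pi_k)\le JI_s$ for all $k$. Choose $s$ and $b$ with $(1+1/b)I_s\le I(a)+\varepsilon$, and apply Lemma 2.2.

**Part (ii).** Let $\nu=\mathcal N(0,1)$. Smooth the optimal two-valued ratio, taken to be constant on two half-lines. This gives $\hat\nu=U\nu$ such that

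$$\operatorname{osc}\log U\le a,\qquad L:=\|(\log U)'\|_\infty<\infty,\qquad\hat\nu(\log U)>I(a)-\varepsilon/8.$$

Take $d=J$, $n=J+1$ and $K=ln$, where $l$ is a large fixed integer. For $1\le k\le J$, let $\hat g_k(x)=U(x^{(k)})$, and let $M_k$ redraw the $k$th coordinate from $\hat\nu$. At all other steps, take $\hat g_k=1$ and use no MCMC. By (5), $V_b\le\exp(a+(b+1)\delta L^2)$.

Without MCMC and with $N=1$, the weights multiply to $\prod_k(P/q_k)(X_{k+1},X_k)$. By (5), this product has second moment at most $\exp(2L^2T/l)$. For large $l$ this is at most $1+\varepsilon$.

With MCMC, the coordinates of $Y_n$ are independent. Each has the law $\hat\nu$ noised for a time at most $T/l$. For large $l$, each bounded variable $\log U(Y_n^{(k)})$ therefore has mean at least $I(a)-\varepsilon/4$. Put

$$A=\Big\{x:\ \sum_{k=1}^J\log U(x^{(k)})\ge\big(I(a)-\varepsilon/2\big)J\Big\}.$$

Chebyshev's inequality gives $\mathbb P(Y_n\notin A)\to0$. Markov's inequality gives $p_0(A)\le e^{-(I(a)-\varepsilon/2)J}$. Lemma 2.1 completes the proof. ∎

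### B.3 Proof of Proposition 4.2

#### B.3.1 Upper bound

A direct estimate of the $\chi^2$ divergence gives an exponent of order $L^2\tau$. To gain the factor $a^2$, we combine it with a weaker norm. Put

$$\beta=a^2/4,\qquad\Lambda=\frac{\beta L^2}{1-\beta},\qquad\text{so that}\quad\beta(\Lambda+L^2)=\Lambda.$$

For probability measures $\mu\ll\nu$, define

$$\mathcal W(\mu|\nu)=\sup_f\big\{2\mu(f)-\nu(f^2)-\Lambda^{-1}\nu(\|\nabla f\|^2)\big\},\qquad\mathcal E(\mu|\nu)=\mathcal W(\mu|\nu)+\beta\Big\|\frac{\mathrm d\mu}{\mathrm d\nu}\Big\|^2_{L^2(\nu)},$$

where $f$ ranges over bounded Lipschitz functions.

*Noising does not increase $\mathcal E$.* We have $(Pf)^2\le P(f^2)$ and $\|\nabla Pf\|^2\le P\|\nabla f\|^2$. Using $Pf$ as a test function gives $\mathcal W(\mu P|\nu P)\le\mathcal W(\mu|\nu)$. The second term of $\mathcal E$ does not increase, by data processing.

*A Langevin round multiplies $\mathcal E$ by at most $e^{\Lambda\gamma_k}$.* Here norms and inner products are those of $L^2(\pi_k)$. Let $H^1$ be the closure of the bounded Lipschitz functions for the norm $(\|f\|^2+\|\nabla f\|^2)^{1/2}$. Let $\mathcal A\ge0$ be the self-adjoint operator associated with the form $\|\nabla f\|^2$ on $H^1$.

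The function $\phi=\phi_k$ is bounded and Lipschitz. Hence $\hat\pi_k$ defines the same space $H^1$, and multiplication by $\phi$ or $e^{\pm\phi}$ preserves it.

Let $u_t$ be the density, with respect to $\pi_k$, of the law after time $t$ in the round. Then $e^{-\phi}u_t$ evolves by the symmetric Langevin semigroup on $L^2(\hat\pi_k)$. So $u_t$ is continuous in $L^2$, and for $t>0$ it is differentiable in $L^2$ and belongs to $H^1$. It satisfies

$$\langle\dot u,f\rangle=-\langle\nabla u-u\nabla\phi,\nabla f\rangle,\qquad f\in H^1. \tag{10}$$

Only $\nabla\phi$ appears in (10), so we may shift $\phi$ to have $\phi^2\le\beta$. Taking $f=u$ gives

$$\frac{\mathrm d}{\mathrm dt}\|u\|^2\le-\|\nabla u\|^2+L^2\|u\|^2. \tag{11}$$

Let $z=(1+\mathcal A/\Lambda)^{-1}u$, so that $\mathcal W=\langle u,z\rangle$. Since $u=z+\mathcal Az/\Lambda$,

$$\mathcal D:=\langle\nabla u,\nabla z\rangle=\|\nabla z\|^2+\|\mathcal Az\|^2/\Lambda,\qquad\|u\|^2=\mathcal W+\mathcal D/\Lambda.$$

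We have $\dot{\mathcal W}=2\langle\dot u,z\rangle$. Take $f=z$ in (10) and write $u\nabla\phi=\nabla(\phi u)-\phi\nabla u$. Young's inequality gives

$$\begin{aligned}
\dot{\mathcal W}&=-2\mathcal D+2\langle\phi u,\mathcal Az\rangle-2\langle\phi\nabla u,\nabla z\rangle\\
&\le-\mathcal D+\beta\Lambda\|u\|^2+\beta\|\nabla u\|^2.
\end{aligned}$$

Adding $\beta$ times (11) yields

$$\dot{\mathcal E}\le-\mathcal D+\Lambda\|u\|^2=\Lambda\mathcal W\le\Lambda\mathcal E.$$

Initially $\bar\mu_0=\pi_0$ and $\mathcal E=1+\beta$. Therefore

$$\beta\big(1+\chi^2(\bar\mu_k\|\pi_k)\big)\le(1+\beta)e^{\Lambda\tau},$$

which is the stated bound. The particle bound is Lemma 2.2 with $s=2$ and $b=1$. ∎

#### B.3.2 Lower bound

Put $\omega=2L/a$, $\ell=(T+\tau)/K$ and $\vartheta=\tau/(T+\tau)$. Let $t_0\le\min(T,\frac14)$ be a small constant, chosen below. Define

$$\log\hat g_k(x)=\tfrac a2\sin(\omega x-\omega^2k\ell)\,\mathbf 1\{0<k\ell<t_0\}.$$

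These potentials depend on $k$ and $K$ only through $k\delta$. They satisfy the assumptions of (i), and (5) gives $V_1\le e^{a+2\delta L^2}\le C$. As $\pi=p_0$, the variance bound of Phillips et al. for the algorithm without MCMC is

$$\zeta_K^2=\sum_{k<K}\int\frac{p_0(y)^2}{\hat\pi_{k+1}(y)}\,\chi^2\big(P(y,\cdot)\,\|\,q_k(y,\cdot)\big)\,\mathrm dy\le Ke^a\big(e^{2\delta L^2}-1\big)\le CL^2.$$

Concatenate the Langevin and noising phases into a single diffusion $(\mathsf Y_t)$, with $Y_k=\mathsf Y_{k\ell}$. Let $n=\lceil t_0/\ell\rceil$ and $\Theta_t=\omega\mathsf Y_t-\omega^2t$. Then $\mathsf Y_\ell\sim\mathcal N(0,1)$, and on $[\ell,n\ell]$,

$$\mathrm d\mathsf Y_t=\big(-\mathsf Y_t+\operatorname{Re}(f_1(t)e^{i\Theta_t})\big)\mathrm dt+\sqrt2\,\mathrm dB_t.$$

Here $f_1$ is $\ell$-periodic, with $f_1(t)=Le^{i\omega^2t}\mathbf 1\{t<\vartheta\ell\}$ on $[0,\ell)$.

We remove the oscillating terms with two correctors. Define successively, for $j=1,2$,

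$$z_j(t)=\int_0^\infty e^{-(j^2+ij)\omega^2u}f_j(t+u)\,\mathrm du,\qquad\text{where }f_2=\tfrac i2\,\omega z_1f_1.$$

Then $|z_1|\le L/\omega^2$ and $|z_2|\le L^2/(8\omega^3)$. Itô's formula gives

$$\mathrm d(z_je^{ij\Theta})=-f_je^{ij\Theta}\,\mathrm dt+ij\omega z_je^{ij\Theta}\,\mathrm d\mathsf Y.$$

Set

$$F=\mathsf Y+\operatorname{Re}\sum_{j=1}^2z_je^{ij\Theta},\qquad G=1+\operatorname{Re}\sum_{j=1}^2ij\omega z_je^{ij\Theta}.$$

For $a\le1\le aL$, we have $|F-\mathsf Y|\le1$ and $|G|\le2$. Using $\operatorname{Re}\xi\operatorname{Re}\xi'=\frac12\operatorname{Re}(\xi\overline{\xi'}+\xi\xi')$, we find

$$\mathrm dF=\Big(\tfrac12\operatorname{Re}(i\omega z_1\overline{f_1})-G\mathsf Y+O(a^2L)\Big)\mathrm dt+\sqrt2\,G\,\mathrm dB. \tag{12}$$

The constants in (12)–(14) are absolute.

The mean of $f_1$ over a period is $L\vartheta(1+O(\omega^2\ell))$. Integration by parts gives $\omega^2z_1=L\big(\vartheta/(1+i)+O(\omega^2\ell)\big)$. The first drift term in (12) therefore vanishes during noising, and during Langevin phases it equals

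$$aL\big(\vartheta/8+O(\omega^2\ell)\big). \tag{13}$$

The condition $K\ge CL^2/a^2$ lets us assume that $\omega^2\ell\le t_0$ and $\ell\le t_0/2$. The interval $[\ell,n\ell]$ then has length between $t_0/2$ and $t_0$. Consider the event

$$2+|\mathsf Y_\ell|+\sup_{\ell\le t\le n\ell}\Big|\int_\ell^t\sqrt2\,G\,\mathrm dB\Big|\le t_0^2\,aL.$$

By the exponential martingale inequality, it has probability at least $1-C'e^{-c'a^2L^2}$, with constants depending on $t_0$.

Let $\mathsf Y^*=\sup_{[\ell,n\ell]}|\mathsf Y|$. On this event, (12) gives $\mathsf Y^*\le O(t_0aL)+2t_0\mathsf Y^*$, so $\mathsf Y^*=O(t_0aL)$. Integrating (12) again and using (13), we obtain

$$\mathsf Y_{n\ell}\ge t_0aL\big(\vartheta^2/16-O(t_0+a)\big)\ge t_0aL\,\vartheta^2/32, \tag{14}$$

once $t_0$ and $a_0$ are small in terms of $\vartheta$.

After time $n\ell$, the process is an Ornstein–Uhlenbeck process run for a time at most $T+\tau$. Hence there are constants, depending only on $T$ and $\tau$, such that $A=(c_3aL,\infty)$ satisfies

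$$\mu_K(A^c)\le C''e^{-c''a^2L^2},\qquad p_0(A)\le e^{-c_3^2a^2L^2/2}.$$

Both lower bounds now follow for large $aL$ from Lemma 2.1, applied at the final step $K$, and from the inequality $1+\chi^2(\mu_K\|p_0)\ge\mu_K(A)^2/p_0(A)$. ∎
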